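\documentclass{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}

\title{Closeness among Regular Distance-Based Centralities:\\ A Short Proof via Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A centrality measure satisfies Condorcet Comparison if it orders the two ends of every edge as a majority vote would, with each node voting for the closer end.
Skibski proved that, on connected graphs, a regular distance-based centrality has this property exactly when it ranks nodes as Closeness centrality does.
We give a short, self-contained proof that consists of one tree construction and one induction.
The proof also strengthens the theorem: for a regular distance-based centrality, Condorcet Comparison on trees alone forces the Closeness ranking on all connected graphs.
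\end{abstract}

\section{Introduction}

\emph{Closeness centrality} \citep{Bavelas:1950} orders the nodes of a connected graph by their total distance to the other nodes.
It is one of many \emph{distance-based} centralities, which see only how many nodes lie at each distance.
Degree, Harmonic and Decay centralities are also of this kind, so it is natural to ask what sets Closeness apart.

\citet{Skibski:2021} found an answer in social choice theory.
Let two adjacent nodes compete in an election in which every node supports the closer one.
The axiom of \emph{Condorcet Comparison} asks the centrality to agree with the outcome.
His main result (Theorem~13 in that paper) concerns distance-based centralities that are \emph{regular}, meaning, roughly, that a comparison is unaffected when the same distance counts are added on both sides.
Such a centrality satisfies Condorcet Comparison if and only if its ranking is that of Closeness.

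The original proof rests on four lemmas.
The first uses a family of graphs with cycles to show that a certain exchange of distances preserves the centrality.
The second defines a normal form for lists of distances, and the third reduces every list to its normal form by repeated exchanges.
The fourth compares consecutive normal forms using another family of graphs.

We keep the basic idea of that proof, which is to use regularity to replace two lists by the lists of two adjacent nodes.
Our observation is that a single tree does this for \emph{any} two different lists that count the same number of nodes and whose lengths differ by at most one.
The tree is an edge with paths attached to its ends, and it handles ties and strict inequalities together.
A short induction then removes the restriction on the lengths.
No exchange lemma, normal form or second construction is needed.

Since we apply the axiom only to trees, we also obtain a stronger statement.
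If a regular distance-based centrality satisfies Condorcet Comparison on trees, then it has the Closeness ranking on every connected graph.

\section{Preliminaries}

All graphs $G=(V,E)$ are finite, undirected and unweighted.
We take them to be connected and to have at least two nodes, since this is where Closeness centrality is defined.
We write $d(u,v)$ for the number of edges on a shortest path between $u$ and $v$.

A \emph{list} is a nonempty sequence $a=(a_1,\dots,a_k)$ of positive integers.
Its \emph{length} is $|a|=k$, and it is an \emph{$n$-list} if $a_1+\dots+a_k=n$.
We put $a_i=0$ for $i>k$, ignore trailing zeros, and add lists entry by entry.
The \emph{sum} of an $n$-list $a$ is
\begin{equation}\label{eq:sum}
S(a)=\sum_{i\ge 1} i\,a_i = n+\sum_{i\ge 2}(i-1)\,a_i .
\end{equation}

The \emph{list of distances} $A(v)$ of a node $v$ has as its $i$-th entry the number of nodes at distance $i$ from $v$.
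It is a $(|V|-1)$-list.
Every list arises in this way, for instance at the root of a tree with levels of the prescribed sizes.

\subsection{Centrality Measures}

A \emph{centrality measure} $F$ gives a real number $F_v(G)$ to each node $v$ of each graph $G$.
It is \emph{distance-based} if there is a function $f$ on lists such that $F_v(G)=f(A(v))$ for all $G$ and $v$.

\begin{definition}
\emph{Closeness centrality} is the distance-based centrality $C_v(G)=1/S(A(v))$.
\end{definition}

We say that $F$ \emph{has the Closeness ranking} if $F_u(G)\ge F_v(G) \Leftrightarrow C_u(G)\ge C_v(G)$ for every graph $G$ and all its nodes $u,v$.
The next definition is due to \citet{Skibski:2021}.

\begin{definition}
A distance-based centrality with function $f$ is \emph{regular} if
\[ f(a)\ge f(b) \Leftrightarrow f(a+c)\ge f(b+c) \]
for all $n$, all $n$-lists $a,b$ and all lists $c$ with $|c|\le\min\{|a|,|b|\}$.
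\end{definition}

For example, regularity holds whenever $f(a)=g(\sum_i w_i a_i)$ for real weights $w_i$ and a strictly monotone function $g$.
This covers Closeness, Degree, Harmonic and Decay centralities.

\section{Condorcet in Graphs}

In an election between nodes $u$ and $v$, the number of votes for $u$ is
\[ Net(u,v)=|\{w\in V : d(w,u)<d(w,v)\}|. \]
We write $u\succeq v$ if $Net(u,v)\ge Net(v,u)$.
Both of the following axioms come from \citet{Skibski:2021}.

\begin{definition}
A centrality measure $F$ satisfies \emph{Condorcet Comparison (CC)} if
\[ u\succeq v \Leftrightarrow F_u(G)\ge F_v(G) \]
whenever $u$ and $v$ are adjacent in a graph $G$.
It satisfies \emph{Condorcet Comparison in Trees (CCT)} if this holds whenever $u$ and $v$ are adjacent in a tree $G$.
\end{definition}

In a tree, each end of an edge receives exactly the votes from its own side of that edge.
As \citet{Skibski:2021} notes, CCT is therefore the restriction to trees of the \emph{Bridge} axiom of \citet{Skibski:Sosnowska:2018}, which orders the ends of a bridge by the sizes of their sides.

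The characterization of Closeness also has a journal version \citep{Skibski:2023}, where the axiom is called \emph{majority comparison}.
We have seen only its abstract, so our definitions and our comparison of proofs refer to the 2021 preprint.
That abstract does not mention regularity.
With the definition of a distance-based centrality used in the preprint and here, regularity cannot be omitted, as we check at the end of the next section.

\section{Closeness from Trees to General Graphs}

In the following theorem, the equivalence of (i) and (ii) is the result of \citet{Skibski:2021}, and condition (iii) is our addition.

\begin{theorem}\label{theorem:main}
For a regular distance-based centrality $F$ on connected graphs, the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ has the Closeness ranking;
\item[(ii)] $F$ satisfies Condorcet Comparison;
\item[(iii)] $F$ satisfies Condorcet Comparison in Trees.
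\end{enumerate}
\end{theorem}

The main task is to deduce from (iii) that any two $n$-lists $a,b$ satisfy
\begin{equation}\label{eq:goal}
\sgn\bigl(f(a)-f(b)\bigr)=\sgn\bigl(S(b)-S(a)\bigr),
\end{equation}
where $\sgn$ takes the values $-1$, $0$ and $1$.
We first treat lists of almost equal length.
The idea is to turn distances into voters: every distance $j$ recorded in one list gives a path of $j-1$ supporters to the opponent.

\begin{lemma}\label{lemma:tree}
If a regular distance-based centrality with function $f$ satisfies CCT, then Equation~\eqref{eq:goal} holds for all $n$-lists $a,b$ whose lengths differ by at most one.
\end{lemma}
\begin{proof}
We may assume $a\ne b$.
Then $m=\max\{|a|,|b|\}$ satisfies $2\le m\le n$.

Build a tree from an edge $\{u,v\}$ by attaching, for every $j\ge 2$, exactly $b_j$ paths to $u$ and $a_j$ paths to $v$, each with $j-1$ new nodes (see Figure~\ref{fig:tree}).
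By Equation~\eqref{eq:sum}, the side of $u$ has $1+S(b)-n$ nodes and the side of $v$ has $1+S(a)-n$ nodes.
Thus CCT gives
\begin{equation}\label{eq:vote}
f(A(u))\ge f(A(v)) \Leftrightarrow S(a)\le S(b).
\end{equation}

Let $p_i=\sum_{j>i}a_j$ and $q_i=\sum_{j>i}b_j$.
For $i\ge1$, the paths attached to $u$ contain $q_i$ nodes at distance $i$ from $u$, and the paths attached to $v$ contain $p_i$ nodes at distance $i$ from $v$.
Therefore
\[ A(u)=(q_1+1,\; q_2+p_1,\; q_3+p_2,\;\dots). \]
Let $r=(n-1)$ be a list of length one.
As $p_0=n$, the $i$-th entry of $A(u)+r$ is $q_i+p_{i-1}=a_i+(p_i+q_i)$ for every $i\ge 1$.
The same computation applies to $v$, so
\[ A(u)+r=a+c \quad\text{and}\quad A(v)+r=b+c, \qquad\text{where } c_i=p_i+q_i. \]
We have $c_i>0$ exactly when $i<m$, so $c$ is a list of length $m-1\le\min\{|a|,|b|\}$.
Regularity, applied once with $c$ and once with $r$, now yields
\[ f(a)\ge f(b) \Leftrightarrow f(a+c)\ge f(b+c) \Leftrightarrow f(A(u))\ge f(A(v)). \]
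By Equation~\eqref{eq:vote}, we conclude that $f(a)\ge f(b)\Leftrightarrow S(a)\le S(b)$.
This also holds with $a$ and $b$ exchanged, which proves Equation~\eqref{eq:goal}.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.2cm,y=0.75cm,
  vertex/.style={circle,draw,minimum size=0.5cm,inner sep=0}]
  \node[vertex] (u) at (0,0) {$u$};
  \node[vertex] (v) at (1.4,0) {$v$};
  \node[vertex] (x1) at (-1,0.7) {};
  \node[vertex] (x2) at (-1,-0.7) {};
  \node[vertex] (x3) at (-2,-0.7) {};
  \node[vertex] (y1) at (2.4,1) {};
  \node[vertex] (y2) at (2.4,0) {};
  \node[vertex] (y3) at (2.4,-1) {};
  \draw[thick] (u)--(v) (u)--(x1) (u)--(x2) (x2)--(x3)
               (v)--(y1) (v)--(y2) (v)--(y3);
\end{tikzpicture}
\caption{The tree of Lemma~\ref{lemma:tree} for $a=(1,3)$ and $b=(2,1,1)$.
Here $A(u)=(3,4)$, $A(v)=(4,2,1)$, $r=(3)$ and $c=(5,1)$.
The election is tied, in line with $S(a)=S(b)=7$.}
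\label{fig:tree}
\end{figure}

To compare lists whose lengths are further apart, we replace the shorter one by a list with one more entry, keeping its sum between the two original sums.

\begin{lemma}\label{lemma:between}
For all $n$-lists $a,b$ with $|a|<|b|$ there is an $n$-list $e$ of length $|a|+1$ such that
\[ S(e)=S(a) \qquad\text{or}\qquad S(a)<S(e)\le S(b). \]
\end{lemma}
\begin{proof}
Let $k=|a|$.
Since $k<|b|\le n$, some entry of $a$ is at least $2$.
Moving one unit from this entry to position $k+1$ produces an $n$-list of length $k+1$ with sum at least $S(a)$.
Among all $n$-lists with these two properties, let $e$ have the smallest sum.

Suppose $S(e)>S(a)$.
If $e_i\ge2$ for some $i\ge2$, then moving one unit from position $i$ to position $i-1$ keeps the length and lowers the sum by exactly one, contrary to the choice of $e$.
So $e_i=1\le b_i$ for $2\le i\le k+1$, and Equation~\eqref{eq:sum} gives $S(e)\le S(b)$.
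\end{proof}

For instance, let $b=(2,1,1,1,1)$, which has sum $16$.
For $a=(1,1,4)$ we may take $e=(1,2,2,1)$, and both have sum $15$.
For $a=(5,1)$ we get $e=(4,1,1)$, and the sums are $7<9\le16$.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
(i)$\Rightarrow$(ii).
If $u$ and $v$ are adjacent, then $d(w,v)-d(w,u)$ equals $1$ when $w$ votes for $u$, equals $-1$ when $w$ votes for $v$, and equals $0$ otherwise.
Summing over $w$ gives the well-known identity \citep[see][]{Entringer:etal:1976,Skibski:2021}
\[ S(A(v))-S(A(u))=Net(u,v)-Net(v,u). \]
Thus $u\succeq v$ is equivalent to $C_u(G)\ge C_v(G)$, and by (i) to $F_u(G)\ge F_v(G)$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i).
The lists of distances in a graph are all $(|V|-1)$-lists, so it suffices to prove Equation~\eqref{eq:goal} for all $n$-lists $a,b$.
By symmetry assume $|a|\le|b|$, and use induction on $|b|-|a|$.
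Lemma~\ref{lemma:tree} covers the differences $0$ and $1$.
For a larger difference, take $e$ from Lemma~\ref{lemma:between}.
By the induction hypothesis, Equation~\eqref{eq:goal} holds for the pairs $(a,e)$ and $(e,b)$.
If $S(e)=S(a)$, then $f(e)=f(a)$, and the equation for $(e,b)$ is the equation for $(a,b)$.
Otherwise $S(a)<S(e)\le S(b)$, so $f(a)>f(e)\ge f(b)$, and both sides of Equation~\eqref{eq:goal} equal $1$.
\end{proof}

Finally, we check that the theorem fails without regularity.
\citet{Skibski:2021} considers, on trees, the distance-based centrality that is $0$ on nodes of degree one and equals Closeness elsewhere.
It satisfies CC on all connected graphs, because a node of degree one loses to its neighbor, except in the two-node graph, where they tie.
Now attach a leaf to the middle of a path with seven nodes.
This leaf and the second node of the path both have Closeness $1/19$, but the modified centrality gives them $0$ and $1/19$.

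\section{Conclusions}

We proved the characterization of the Closeness ranking among regular distance-based centralities using one tree construction and an induction on the difference of lengths.
Within this class, and on connected graphs, the proof shows that Condorcet Comparison is equivalent to its restriction to trees.
In fact, the only trees we used consist of an edge with paths attached to its ends.

Two questions suggest themselves.
One is to describe all distance-based centralities, regular or not, that satisfy Condorcet Comparison.
The other is how far regularity can be weakened, given that it enters the proof only through the two cancellations in Lemma~\ref{lemma:tree}.

\begin{thebibliography}{9}

\bibitem[Bavelas(1950)]{Bavelas:1950}
A.~Bavelas.
\newblock Communication patterns in task-oriented groups.
\newblock \emph{Journal of the Acoustical Society of America}, 22(6):725--730, 1950.

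\bibitem[Entringer et~al.(1976)]{Entringer:etal:1976}
R.~C. Entringer, D.~E. Jackson, and D.~A. Snyder.
\newblock Distance in graphs.
\newblock \emph{Czechoslovak Mathematical Journal}, 26(2):283--296, 1976.

\bibitem[Skibski(2021)]{Skibski:2021}
O.~Skibski.
\newblock Closeness centrality via the Condorcet principle.
\newblock Preprint, arXiv:2112.00494, December 2021.

\bibitem[Skibski(2023)]{Skibski:2023}
O.~Skibski.
\newblock Closeness centrality via the Condorcet principle.
\newblock \emph{Social Networks}, 74:13--18, 2023.

\bibitem[Skibski and Sosnowska(2018)]{Skibski:Sosnowska:2018}
O.~Skibski and J.~Sosnowska.
\newblock Axioms for distance-based centralities.
\newblock In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 32(1), 2018.

\end{thebibliography}

\end{document}
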